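# Sharp Sparsity Thresholds for Parallel Speedup over Tuned Serial SGD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse gradients are widely believed to make stochastic gradient descent (SGD) easy to parallelize. If each coordinate of the stochastic gradient is non-zero with probability at most $\Delta$, existing theory predicts near-linear speedup up to batch sizes or delays of order $\Delta^{-1}$. That prediction divides one upper bound by another. We ask what sparsity guarantees against optimally tuned serial SGD *on the same instance*, and answer this up to universal constants for strongly convex quadratics and constant stepsizes. For least squares, the guarantee ends at order $\Delta^{-2/3}$ for mini-batches and consistent delays, and at order $\Delta^{-1/3}$ for Hogwild! with inconsistent reads. Both exponents are sharp. Under homoscedastic noise the two thresholds coincide at $\Delta^{-2/3}$. If the sample Hessians may have large rank, sparsity guarantees no speedup beyond a constant.

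## 1 Introduction

Mini-batching and lock-free asynchronous updates are two standard ways of running SGD on many processors. Both stop paying off beyond some level of parallelism $\tau$. Since Niu et al. (2011), this level has often been estimated from the sparsity of the data.

Stich, Mohtashami and Jaggi (2021) treat both methods with one parameter. If the noise variance is at most $M\|\nabla f\|^2+\sigma_\star^2$, their complexity bound is essentially unaffected by batch sizes or delays up to $b_{\rm crit}=1+M+\sigma_\star^2/\epsilon$. They observe that $\Delta$-sparsity forces $M\ge\Delta^{-1}-1$, and conclude that the speedup is near-linear for $\tau=O(\Delta^{-1})$.

Their definition of near-linear speedup, however, compares the numbers of gradients that the parallel and the serial method need on a given instance. A large $M$ makes the serial *bound* large, and serial SGD may be much faster than its bound. To deduce a speedup from sparsity, one has to show that sparsity slows down serial SGD on every instance and at every stepsize. We determine the extent to which this is true.

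**Contributions.** We find the worst-case ratio of parallel to serial complexity for quadratic problems, as a function of $\tau$, $\Delta$ and the rank $r$ of the sample Hessians.

- On every $\Delta$-sparse least-squares problem ($r=1$), mini-batch and delayed SGD have near-linear speedup up to $\tau\asymp\Delta^{-2/3}$. This is tight on a noiseless instance with $b_{\rm crit}\asymp\Delta^{-1}$.
- With inconsistent reads the sharp threshold is $\Delta^{-1/3}$, even for schedules fixed in advance. So no single critical parameter governs both forms of parallelism.
- Under homoscedastic noise, including interpolation, such a parameter does exist, and we identify it instance by instance.
- For $r\asymp\Delta^{-2}$ there are $\Delta$-sparse problems on which no batch size gives more than a constant speedup.

## 2 Related Work

Speedup under sparsity was analyzed by Niu et al. (2011), Mania et al. (2017), Leblond et al. (2018) and Stich et al. (2021), and under gradient diversity by Yin et al. (2018). These guarantees compare convergence bounds. The tightness examples in the last two papers show that speedup can fail *above* the stated threshold. They do not show that it holds on every instance below it.

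Jain et al. (2018) already objected to comparisons of worst-case bounds. For least squares, they and Ma et al. (2018) derive problem-dependent batch size thresholds from sufficient stepsize conditions. On our noiseless instance these thresholds are also of order $\Delta^{-1}$. The exact mean-square stability condition was developed by Défossez and Bach (2015), Jain et al. (2018) and Mulayoff and Michaeli (2024). We use their operator formalism and the trace bound of Défossez and Bach. Garg and Dereziński (2026) study parallelization with momentum, which we do not consider.

Cheung, Cole and Tao (2018) prove a tight limit on the parallelism of asynchronous coordinate descent, using a scheduler that reacts to the sampled coordinates. The Hessian of our instance resembles their identity-plus-all-ones matrix, but our schedules ignore the samples.

## 3 Setup

We write $\|x\|_B^2=x^\top Bx$. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants only.

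### 3.1 Optimization Problem

After a translation, $f(x)=\frac12\|x\|_H^2$ on $\mathbb R^d$ with $H\succ0$. Let $\mu$ and $L$ be the smallest and largest eigenvalues of $H$, and let $\kappa=\operatorname{tr}H/\mu$.

**Assumption 1** (quadratic samples). The stochastic gradients are $g_t(x)=A_tx-\zeta_t$. The pairs $(A_t,\zeta_t)$ are i.i.d. with finite second moments, $A_t\succeq0$, $\operatorname{rank}A_t\le r$, $\mathbb EA_t=H$ and $\mathbb E\zeta_t=0$.

Least squares with feature vector $a$ has $A=aa^\top$ and $r=1$. A ridge penalty spread over the supports of the samples raises $r$ to the support size.

### 3.2 Stochastic Noise

Let $\Sigma=\mathbb E\zeta\zeta^\top$. The noise is *homoscedastic* if $\Sigma=\nu H$ for some $\nu\ge0$. This covers interpolation and well-specified regression.

**Assumption 2** ($\Delta$-sparsity; Stich et al., 2021). For some $\Delta\le\frac12$, every $x$ and every coordinate $i$, we have $\Pr[g(x)_i\neq0]\le\Delta$.

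As Stich et al. note, Cauchy–Schwarz in each coordinate gives $\|Hx\|^2\le\Delta\,\mathbb E\|g(x)\|^2$. Scaling $x$ to infinity yields

$$H^2\preceq\Delta\,\mathbb EA^2.\tag{1}$$

Our upper bounds use sparsity only through (1), so they also hold under this gradient diversity condition.

### 3.3 Algorithm

We use the parallel template of Stich et al. with a constant stepsize $\gamma$:

$$x_t=x_0-\gamma\sum_{k<t}J_k^t\,g_k(x_k).\tag{2}$$

The diagonal $0/1$ matrix $J_k^t$ marks the coordinates of gradient $k$ that read $t$ sees. The *schedule* $J$ is fixed in advance. It has *parallelism* $\tau$ if $J_k^t=I$ whenever $t-k\ge\tau$. It is *consistent* if every $J_k^t$ is $0$ or $I$.

**Special cases.** Serial SGD has $\tau=1$. Mini-batch SGD has $J_k^t=I$ for $k<\tau\lfloor t/\tau\rfloor$ and $J_k^t=0$ otherwise. Delayed SGD is also consistent, while Hogwild! need not be.

**Definition 1** (complexity). Fix $F_0>\epsilon>0$ and put $\Lambda=\log(F_0/\epsilon)$. Let $T_J$ be the least $T\ge1$ for which some $\gamma>0$ achieves

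$$\sup_{f(x_0)\le F_0}\ \frac1T\sum_{t=T}^{2T-1}\mathbb Ef(x_t)\le\epsilon.\tag{3}$$

We write $T_{\rm ser}$ and $T_{\rm mb}$ for the serial and mini-batch schedules.

Thus each method is tuned separately and judged by its loss over the second half of the run. The speedup is $\tau T_{\rm ser}/T_J$, and it is *near-linear* if $T_J\lesssim T_{\rm ser}$.

## 4 Main Results

**Theorem 1.** *Let Assumptions 1 and 2 hold, let $\epsilon\le F_0/(2\kappa)$, and let $J$ have parallelism $\tau$.*

**(a) Consistent schedule or homoscedastic noise:**
$$T_J/T_{\rm ser}\lesssim1+\tau(r\Delta^2)^{1/3}.$$

**(b) Any schedule and any noise:**
$$T_J/T_{\rm ser}\lesssim1+\tau(r\Delta^2)^{1/3}+\tau^{1/3}(r^2\Delta)^{1/9}.$$

The proof is in Appendix A. For $F_0/(2\kappa)<\epsilon\le F_0/2$ it gives the same bounds with an extra factor $\log(2\kappa)$. The next theorem shows that every term is needed.

**Theorem 2.** *Let $\Delta\le2^{-12}$, $1\le r\le\Delta^{-2}$ and $\epsilon\le e^{-16}F_0$. There is a finitely supported instance satisfying Assumptions 1 and 2, with $H$ depending only on $\Delta$ and $r$, such that the following hold for every $\tau\ge2$.*

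**(a)** *$T_{\rm mb}/T_{\rm ser}\gtrsim\tau(r\Delta^2)^{1/3}$. This remains true when $\zeta$ is set to zero.*

**(b)** *If $\tau^{1/3}(r^2\Delta)^{1/9}\ge\tau(r\Delta^2)^{1/3}$, the schedule that delays half of the coordinates by $\tau-1$ steps has $T_J/T_{\rm ser}\gtrsim\tau^{1/3}(r^2\Delta)^{1/9}$.*

*For $r=1$ the instance is a least-squares problem.*

| Reference | Compares | Near-linear speedup up to ($r=1$) |
|---|---|---|
| Leblond et al. (2018) | upper bounds | $\min\{L/\mu,\Delta^{-1/2}\}$ |
| Stich et al. (2021) | upper bounds | $\Delta^{-1}$ |
| Here, consistent or homoscedastic | complexities | $\Delta^{-2/3}$, sharp |
| Here, general | complexities | $\Delta^{-1/3}$, sharp |

Theorem 2 does not contradict the earlier convergence bounds. It shows that their ratio can misstate the speedup by a power of $\Delta$. For homoscedastic noise we can also describe each instance separately.

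**Theorem 3.** *In the setting of Theorem 1, let the noise be homoscedastic and let $\eta$ be a stepsize attaining $T_{\rm ser}$. Then every schedule has $T_J/T_{\rm ser}\lesssim1+\tau\eta L$. If $L\ge4\mu$, then also $T_{\rm mb}/T_{\rm ser}\gtrsim\tau\eta L$.*

On such an instance, the critical batch size and the critical worst-case delay are both of order $1/(\eta L)$.

## 5 Large Batch Training

### 5.1 Sparsity limits the serial stepsize

On symmetric matrices with the trace inner product, define

$$\mathcal LX=HX+XH,\qquad\mathcal MX=\mathbb E[AXA].$$

Both operators are self-adjoint and positive semidefinite. We write $\le$ for the order of their quadratic forms, and $\|X\|_{\mathcal B}^2=\langle X,\mathcal BX\rangle$. The maps $\mathcal M$ and $\mathcal L^{-1}X=\int_0^\infty e^{-sH}Xe^{-sH}ds$ preserve the matrix order $\preceq$.

A stepsize $\eta$ attaining $T_{\rm ser}$ satisfies $\eta\mathcal M\le\mathcal L$ (Lemma 3). Multiplying $A,\zeta,F_0,\epsilon$ by $\eta/2$ changes no complexity and makes $\eta=2$. The following lemma is the source of the exponent $2/3$.

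**Lemma 1.** *Suppose $\mathcal M\le\frac12\mathcal L$. Define*

$$\ell=(16r\Delta^2)^{1/3},\qquad P=\sum_{n\ge0}(\mathcal L^{-1}\mathcal M)^nI,\qquad Q=\mathcal LP=2H+\mathcal MP.$$

*Then $\operatorname{tr}H\le r$, $L\le\min\{1,\ell\}$, and*

$$I+\frac{H}{2\Delta}\preceq P\preceq2\sqrt r\,H^{-1/2}.\tag{4}$$

*Moreover $H^2\preceq\Delta Q$, $\ \Delta\|Q\|\le\ell^2$ and $Q\preceq2\ell P$.*

*Proof.* Testing the hypothesis on $I$ gives
$$(\operatorname{tr}H)^2/r\le\mathbb E(\operatorname{tr}A)^2/r\le\mathbb E\operatorname{tr}A^2\le\operatorname{tr}H.$$
Testing it on $uu^\top$, for a top unit eigenvector $u$ of $H$, gives $L^2\le\mathbb E(u^\top Au)^2\le L$.

The operator $\mathcal L^{-1}\mathcal M$ has norm at most $\frac12$ with respect to $\|\cdot\|_{\mathcal L}$. So the series converges and $\|P\|_{\mathcal L}\le2\|I\|_{\mathcal L}$, which means $\operatorname{tr}(PHP)\le4\operatorname{tr}H\le4r$. Hence $\|PH^{1/2}\|\le2\sqrt r$, that is, $P^2\preceq4rH^{-1}$. Operator monotonicity of the square root gives the upper bound in (4).

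All terms of the series are positive semidefinite. By (1), the first two sum to at least $I+\mathcal L^{-1}(H^2)/\Delta=I+H/(2\Delta)$. Evaluating (4) at $u$ now gives $L^{3/2}\le4\Delta\sqrt r=\ell^{3/2}$.

Next, $Q\succeq\mathcal MI\succeq H^2/\Delta$, and $\Delta\|Q\|\le2\Delta\|PH\|\le4\Delta\sqrt{rL}\le\ell^2$. Using both sides of (4),

$$HPH\preceq2\sqrt r\,H^{3/2}\preceq2\sqrt{rL}\,H\preceq4\Delta\sqrt{rL}\,P\preceq\ell^2P.$$

Therefore $\|x\|_Q^2\le2\|Hx\|_P\|x\|_P\le2\ell\|x\|_P^2$. ∎

In the original units, the lemma says $\eta L\lesssim(r\Delta^2)^{1/3}$. Mini-batching imposes the familiar extra constraint $\gamma\tau L<2$, which has the following cost.

**Lemma 2.** *If $L\ge4\mu$, then $T_{\rm mb}\ge\tau L\Lambda/(16\mu)$.*

*Proof.* We have $\mathbb Ex_t=(I-\gamma\tau H)^{\lfloor t/\tau\rfloor}x_0$ and $\mathbb Ef(x_t)\ge f(\mathbb Ex_t)$. Starting along a top eigenvector shows that (3) requires $\gamma\tau L<2$. Then $1-\gamma\tau\mu\ge e^{-4\mu/L}$. Starting along a bottom eigenvector gives $\epsilon\ge F_0e^{-16\mu T/(\tau L)}$. ∎

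### 5.2 The exponent is best possible

**The instance.** Choose powers of two $m\in[1/\Delta,2/\Delta)$ and $r'\in(r/2,r]$, and put $d=r'm$. Let $K$ be the largest power of two with $K^3\le d$. Then $16\le K\le m$ and $K\asymp(r/\Delta)^{1/3}$.

Split the coordinates into two halves. Let $u=\mathbf 1/\sqrt d$, and let $w$ equal $-u$ on the first half and $u$ on the second. There are four kinds of samples.

- *Light*, with probability $\frac14$: $A$ projects onto $r'$ uniformly chosen coordinates, and $\zeta=0$.
- *Heavy*, with probability $\frac K{8m}$: $A=aa^\top$ and $\zeta=0$. Here $a$ equals $K/\sqrt d$ on $d/(2K)$ coordinates in each half, chosen uniformly and independently for the two halves, and vanishes elsewhere.
- *Noisy*, with probability $\frac1{8m}$: $A=ww^\top$ and $\zeta=\pm\sqrt{8m\epsilon}\,w$ with a fair sign.
- *Empty*, with the remaining probability, which is at least $\frac12$: $A=0$ and $\zeta=0$.

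Each coordinate is touched with probability $\frac1{2m}\le\Delta$, and $\Sigma=\epsilon ww^\top$. Let $\Pi$ project onto $\{u,w\}^\perp$. Heavy samples satisfy $\|a\|^2=K$, $\langle a,u\rangle=1$, $\langle a,w\rangle=0$ and $\mathbb Ea=u$. By symmetry, $\mathbb Eaa^\top=uu^\top+\frac{K-1}{d-2}\Pi$. Hence

$$H=L\,uu^\top+\tfrac3{8m}ww^\top+\mu\Pi,\qquad L=\tfrac{K+2}{8m},\qquad\tfrac1{4m}\le\mu\le\tfrac3{8m}.$$

**Serial SGD is fast.** Let $B=I+Kuu^\top$. This matrix commutes with $H$, and $\frac1{8m}B\preceq H\preceq\frac3{8m}B$.

Light samples have $\|Au\|^2=1/m$, so $ABA\preceq(1+K/m)A\preceq2A$. Heavy samples have $ABA=2KA$, and noisy samples have $ABA=A$. Since $K^2(K-1)\le d-2$,

$$\mathcal MB\preceq\tfrac{K^2}{4m}uu^\top+\tfrac3{4m}I\preceq3HB.\tag{5}$$

With $\gamma=\frac13$, serial SGD therefore satisfies
$$\mathbb E\|x_{t+1}\|_B^2\le\big(1-\tfrac1{12m}\big)\mathbb E\|x_t\|_B^2+\tfrac\epsilon9.$$
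This gives $\mathbb Ef(x_t)\le3F_0e^{-t/(12m)}+\epsilon/4$, and so

$$T_{\rm ser}\lesssim m\Lambda.\tag{6}$$

*Proof of Theorem 2(a).* We have $L/\mu\ge K/3\ge4$. Lemma 2 and (6) give $T_{\rm mb}/T_{\rm ser}\gtrsim\tau K/m\asymp\tau(r\Delta^2)^{1/3}$. Both estimates also hold with $\zeta=0$. ∎

**Comparison to earlier parameters.** Set $\zeta=0$. By (1) and (5),
$$H^2/\Delta\preceq\mathbb EA^2\preceq3HB\preceq48H^2/\Delta.$$
So $\mathbb E\|g(x)\|^2/\|\nabla f(x)\|^2\asymp\Delta^{-1}$ at *every* $x\ne0$. Thus $b_{\rm crit}$ and the batch size bound of Yin et al. are of order $\Delta^{-1}$. So are the thresholds $\max\|A\|/L$ of Ma et al. and $R^2/L$ of Jain et al., where $R^2$ is the least number with $\mathbb EA^2\preceq R^2H$. For $r=1$ the true critical batch size is of order $\Delta^{-2/3}$.

These parameters miss the fact that serial SGD can afford to overshoot on heavy samples by a factor of order $K$. The overshoot is spread over many directions, and the light samples remove it.

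## 6 Asynchronous Updates

In the instance above, the label noise points along $w$, which heavy samples do not see. A half-written multiple of $w$, however, has a component along $u$. Heavy samples amplify this component and scatter it.

*Proof of Theorem 2(b).* Let $E$ project onto the second half of the coordinates. Set $J_k^t=E$ for $t-k<\tau$ and $J_k^t=I$ otherwise. Suppose that $(T,\gamma)$ satisfies (3). The noise terms $\xi_k=g_k(x_k)-Hx_k$ are martingale differences, and $\mathbb E\xi_k\xi_k^\top\succeq\epsilon ww^\top$ because the sign of $\zeta$ is fair.

*Step 1: noise leaks into $u$.* By linearity and time invariance, $x_t-\mathbb Ex_t=-\gamma\sum_{k<t}\Phi_{t-k}\xi_k$ for deterministic matrices $\Phi_j$. For $1\le j<\tau$, equation (2) gives $\Phi_j=E-\gamma EH\sum_{i<j}\Phi_i$, so

$$\Phi_j=(I-\gamma EHE)^{j-1}E.$$

If also $(j-1)\gamma L\le\frac14$, then $\|\Phi_j-E\|\le\frac14$. Since $\langle u,Ew\rangle=\frac12$, this gives $\langle u,\Phi_jw\rangle\ge\frac14$. Hence

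$$\mathbb E\langle u,x_t\rangle^2\ge\frac{\gamma^2\epsilon}{16}\min\Big\{t,\ \tau-1,\ 1+\Big\lfloor\frac1{4\gamma L}\Big\rfloor\Big\}.\tag{7}$$

As $f(x)\ge\frac L2\langle u,x\rangle^2$, condition (3) forces $\gamma^2L\le32$. In particular $\gamma\mu\le\sqrt{32\mu}\le\frac12$.

*Step 2: heavy samples scatter it.* Let $U$ be the space of vectors supported on the second half with coordinate sum zero. Its projection satisfies $\Pi_UJ_k^t=\Pi_U$ and $\Pi_UH=\mu\Pi_U$. Therefore

$$\Pi_Ux_{t+1}=(1-\gamma\mu)\Pi_Ux_t-\gamma\Pi_U\xi_t.\tag{8}$$

Taking $x_0\in U$ with $f(x_0)=F_0$ and following the mean gives

$$T\ge\frac{\Lambda}{8\gamma\mu}\ge\frac2{\gamma\mu}.\tag{9}$$

The gradient vanishes with probability at least $\frac12$, so its variance is at least half of its second moment. Heavy samples have $\|\Pi_Ua\|^2=(K-1)/2$ and $\mathbb E_a\langle a,x\rangle^2\ge\langle u,x\rangle^2$. Thus

$$\mathbb E\|\Pi_U\xi_k\|^2\ge\tfrac12\mathbb E\|\Pi_Ug_k(x_k)\|^2\ge\frac{K(K-1)}{32m}\,\mathbb E\langle u,x_k\rangle^2.\tag{10}$$

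*Step 3: the stepsize must shrink.* For $t\ge T$, unroll (8) and keep the last $\lfloor1/(\gamma\mu)\rfloor$ noise terms. Their squared damping factors are at least $e^{-4}$. By (9), their indices are at least $1/(\gamma\mu)\ge1/(\gamma L)$. So (7) and (10) give

$$\mathbb Ef(x_t)\ge\frac\mu2\,\mathbb E\|\Pi_Ux_t\|^2\gtrsim\epsilon\,\gamma^3\frac{K^2}m\min\Big\{\tau,\frac1{\gamma L}\Big\}.$$

Put $\Gamma=(\tau K^2/m)^{1/3}\asymp\tau^{1/3}(r^2\Delta)^{1/9}$. The hypothesis of (b) implies $\tau L\lesssim\Gamma$. Hence (3) requires $\min\{(\gamma\Gamma)^3,(\gamma\Gamma)^2\}\lesssim1$, that is, $\gamma\lesssim1/\Gamma$. By (9) and (6), $T\gtrsim\Gamma m\Lambda\gtrsim\Gamma T_{\rm ser}$. ∎

**Consequences.** Take $r=1$, $\tau\asymp\Delta^{-2/3}$ and $\epsilon$ small enough for both theorems. On this one instance, every consistent schedule has near-linear speedup, while delaying only half of the coordinates loses a factor of order $\Delta^{-1/9}$.

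## 7 Conclusion

For least squares, sparsity does guarantee a speedup over tuned serial SGD. The guarantee is polynomially smaller than convergence bounds suggest, and it depends on whether reads are consistent. Our results concern quadratics, constant stepsizes, schedules that ignore the samples, and the expected loss of the iterates from a worst-case start. We have not determined the exponents for averaged iterates, momentum, or non-quadratic generalized linear models.

## A On the proofs of Theorems 1 and 3

### A.1 Proof Overview

We first extract information about the instance from the fact that serial SGD succeeds. We then control the parallel run by two small-gain estimates, one in a quadratic norm and one in a Schatten-4 norm. Both use the virtual iterates of Mania et al. (2017) and, as in Stich and Karimireddy (2020), split the delay error into noise and drift.

We need a slightly more general recursion than (2):

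$$e_t=e_0+\phi_t-\gamma\sum_{k<t}J_k^t(A_ke_k-\chi\zeta_k).\tag{11}$$

Here $e_0$ is deterministic, $\chi\in\{0,1\}$, $\phi_0=0$, and $\phi_t$ is a square-integrable function of the samples before time $t$. The terms $\xi_k=(A_k-H)e_k-\chi\zeta_k$ are martingale differences, with

$$\mathbb E\xi_k\xi_k^\top\preceq2\mathcal M(\mathbb Ee_ke_k^\top)+2\chi\Sigma.\tag{12}$$

Put $S=I-\gamma H$ and $D_k^t=I-J_k^t$, so that $D_k^t=0$ for $t-k\ge\tau$. Define

$$\delta'_t=\gamma\sum_{k<t}D_k^t\xi_k,\qquad\delta''_t=\gamma\sum_{k<t}D_k^tHe_k,\qquad(\mathcal Fa)_t=\sum_{j<t}\gamma HS^{t-1-j}a_j.$$

Let $\psi=\phi+\delta'+\delta''$. The virtual iterate $z=e-\psi$ obeys $z_{t+1}=Sz_t-\gamma H\psi_t-\gamma\xi_t$. Hence

$$e=v+\psi-\mathcal F\psi,\qquad\text{where }v_0=e_0,\quad v_{t+1}=Sv_t-\gamma\xi_t.\tag{13}$$

### A.2 Bounds from the serial run

**Lemma 3.** *Let $\epsilon\le F_0/2$ and let $\eta$ attain $T_{\rm ser}$. Then $\eta\mathcal M<\mathcal L$ and $T_{\rm ser}\ge\Lambda/(8\eta\mu)$. After rescaling to $\eta=2$, we have $\langle P,\Sigma\rangle\le4\epsilon$, and serial SGD $y_t$ with $y_0=0$ and stepsize $\gamma\le1$ satisfies*

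$$\mathbb E\|y_t\|_H^2\le2\gamma\epsilon,\qquad\mathbb E\|g_t(y_t)\|^2\le4\epsilon.$$

*Proof.* Let $T=T_{\rm ser}$ and $\theta=\epsilon/F_0$. The operator $\mathcal T=\mathrm{Id}-\eta\mathcal L+\eta^2\mathcal M$ maps $X$ to $\mathbb E(I-\eta A)X(I-\eta A)$. It is self-adjoint and preserves $\preceq$. Put $\mathcal R=\frac1T\sum_{t=T}^{2T-1}\mathcal T^t$.

The run started at $0$ has mean zero, so its second moments obey $W_{t+1}=\mathcal TW_t+\eta^2\Sigma$. Averaging (3) over $\pm x_0$ cancels the cross term between this run and the noiseless run from $x_0$. This gives

$$\mathcal RH\preceq\theta H,\qquad\frac1T\sum_{t=T}^{2T-1}\langle H,W_t\rangle\le2\epsilon.\tag{14}$$

Every symmetric $X$ lies between two multiples of $H$, so $\mathcal R^nX=O(\theta^n)$. Hence the largest eigenvalue $\varrho$ of $\mathcal T$ satisfies $\frac1T\sum_{t=T}^{2T-1}\varrho^t\le\theta$.

By (1), $\mathcal TI\succeq I-2\eta H+\eta^2H^2/\Delta\succeq(1-\Delta)I$, so $\varrho\ge\frac12$. It follows that $\varrho<1$, which is $\eta\mathcal M<\mathcal L$, and that $\varrho^{2T}\le\theta$. Testing $\mathcal T$ on the projection onto a bottom eigenvector of $H$ gives $\varrho\ge1-2\eta\mu$. Thus $\Lambda\le4T(1-\varrho)\le8T\eta\mu$.

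For $\gamma\le\eta$, the stationary second moment is

$$W(\gamma)=\gamma(\mathcal L-\gamma\mathcal M)^{-1}\Sigma=\gamma\sum_{n\ge0}(\gamma\mathcal L^{-1}\mathcal M)^n\mathcal L^{-1}\Sigma.$$

The series shows $0\preceq W(\gamma)\preceq\frac\gamma\eta W(\eta)$. From $W(\eta)=W_t+\mathcal T^tW(\eta)$ and (14), we get $\langle H,W(\eta)\rangle\le2\epsilon+\theta\langle H,W(\eta)\rangle$. For $\eta=2$ this yields $\langle H,W(\gamma)\rangle\le2\gamma\epsilon$. In particular $\langle P,\Sigma\rangle=2\langle H,W(1)\rangle\le4\epsilon$.

The same identity at stepsize $\gamma$ gives $\mathbb Ey_ty_t^\top\preceq W(\gamma)$. Taking the trace of $(\mathcal L-\gamma\mathcal M)W(\gamma)=\gamma\Sigma$, we conclude
$$\mathbb E\|g_t(y_t)\|^2\le\operatorname{tr}\mathcal MW(\gamma)+\operatorname{tr}\Sigma=2\langle H,W(\gamma)\rangle/\gamma\le4\epsilon.\qquad∎$$

From now on $\eta=2$, so Lemma 1 applies. We fix a horizon $n$.

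### A.3 Bound in a quadratic norm

For a random sequence $a$, let $|a|_B^2=\sum_{t<n}\mathbb E\|a_t\|_B^2$.

**Lemma 4.** *In (11) let $e_0=0$, $\phi=0$, $\gamma\le\frac12$ and $s:=\gamma\tau\ell\le\frac14$. Let $B=I$, or let $B=P$ and $J$ be consistent. Then $G=\mathcal LB$ satisfies $|e|_G^2\le25\gamma|\xi|_B^2$.*

*Proof.* For every $D=D_k^t$ we have

$$HBH\preceq G,\qquad DGD\preceq2\ell B,\qquad\|G\|H^2\preceq\ell^2G,\qquad\|G\|\,DHD\preceq2\ell^2B.\tag{15}$$

For $B=I$ and $G=2H$, these follow from $L\le\min\{1,\ell\}$. For $B=P$, $G=Q$ and $D\in\{0,I\}$, the first follows from Jensen's inequality $HPH\preceq\mathcal MP$. The others follow from Lemma 1, the last one via $H\preceq2\Delta P$.

Put $Y^2=\gamma|\xi|_B^2$. We use the four inequalities of (15) in order.

1. We have $B-SBS=\gamma G-\gamma^2HBH\succeq\frac\gamma2G$. Telescoping $\mathbb E\|v_t\|_B^2$ gives $|v|_G^2\le2Y^2$.

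2. Orthogonality of the $\xi_k$ gives $|\delta'|_G^2\le2\gamma^2\tau\ell|\xi|_B^2=2sY^2$.

3. Along each eigenvector of $H$, the map $\mathcal F$ is a convolution with a nonnegative kernel of mass one. So $|\mathcal Fa|_I\le|a|_I$. Hence $|\delta''|_G^2$ and $|\mathcal F\delta''|_G^2$ are both at most $\|G\|\gamma^2\tau^2|He|_I^2\le s^2|e|_G^2$.

4. In $(\mathcal F\delta')_t$, each $\xi_k$ occurs through at most $\tau$ indices $j$. Orthogonality in $k$, Cauchy–Schwarz in $j$, and $\sum_{i\ge0}\gamma^2H^2S^{2i}\preceq\gamma H$ give
$$|\mathcal F\delta'|_G^2\le\|G\|\gamma^3\tau\sum_{k<j<n}\mathbb E\|D_k^j\xi_k\|_H^2\le2s^2Y^2.$$

By (13), $|e|_G\le\sqrt2(1+\sqrt s+s)Y+2s|e|_G$. With $s\le\frac14$ this gives $|e|_G\le5Y$. ∎

### A.4 Bound in a Schatten-4 norm

A coordinate mask can increase $\|\cdot\|_P$, but it cannot increase the Frobenius norm of a second moment matrix. We therefore measure second moments in norms of that type.

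Let $\mathcal NX=\mathcal MX+H^{1/2}XH^{1/2}$. Then $\mathcal N\le\mathcal L$ by the AM–GM inequality. Since $\langle H,X\rangle=\langle H^{1/2},H^{1/4}XH^{1/4}\rangle$ and $\|I\|_{\mathcal M}^2\le\operatorname{tr}H$, Cauchy–Schwarz gives

$$\max\{\langle H,X\rangle,\ \langle\mathcal MI,X\rangle\}\le\sqrt{\operatorname{tr}H}\,\|X\|_{\mathcal N}.\tag{16}$$

Fix $\rho\in[1,1+\gamma\mu/2]$. For $\mathcal B\in\{\mathrm{Id},\mathcal N,\mathcal L^{-1}\}$ define

$$\{a\}_{\mathcal B}=\Big(\sum_{t<n}\rho^{4t}\,\|\mathbb Ea_ta_t^\top\|_{\mathcal B}^2\Big)^{1/4},$$

and write $\{a\}_F$ when $\mathcal B=\mathrm{Id}$.

Each such $\mathcal B$ preserves $\preceq$. So $0\preceq X\preceq X'$ implies $\|X'\|_{\mathcal B}^2-\|X\|_{\mathcal B}^2=\langle X'-X,\mathcal B(X'+X)\rangle\ge0$. Apply this to $(a+b)(a+b)^\top\preceq(1+\alpha)aa^\top+(1+\alpha^{-1})bb^\top$ and optimize over $\alpha>0$. This shows that $\{\cdot\}_{\mathcal B}$ satisfies the triangle inequality.

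**Lemma 5.** *There is a universal $c_0>0$ such that, if $\gamma\le c_0$ and $\gamma\tau L\le c_0$, then for every schedule of parallelism $\tau$ the recursion (11) satisfies*

$$\{e\}_{\mathcal N}^2\lesssim\frac{\|e_0\|^2}{\sqrt\gamma}+\sqrt L\,\{\phi\}_F^2+\chi\gamma\|\Sigma\|_{\mathcal L^{-1}}\Big(\sum_{t<n}\rho^{4t}\Big)^{1/2}.$$

*Proof.* We have $0\preceq\rho S\preceq I-\gamma H/2$ and $\rho^\tau\le2$. We bound the terms of (13) in turn.

*The term $v$.* Work in an eigenbasis of $H$, with eigenvalues $\lambda_i$. Let $V_t=\rho^{2t}\mathbb Ev_tv_t^\top$ and $\Xi_t=\rho^{2t}\mathbb E\xi_t\xi_t^\top$. Then

$$V_{t+1,ij}=q_{ij}V_{t,ij}+\rho^2\gamma^2\Xi_{t,ij},\qquad0\le q_{ij}\le1-\gamma(\lambda_i+\lambda_j)/4.$$

Young's convolution inequality gives
$$\|V_{\cdot,ij}\|_{\ell^2}\le\frac{|V_{0,ij}|}{\sqrt{1-q_{ij}}}+\frac{\rho^2\gamma^2}{1-q_{ij}}\|\Xi_{\cdot,ij}\|_{\ell^2}.$$
Multiply by $\sqrt{\lambda_i+\lambda_j}$, take the Euclidean norm over $(i,j)$, and use $\mathcal N\le\mathcal L$:

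$$\{v\}_{\mathcal N}^2\lesssim\gamma^{-1/2}\|e_0\|^2+\gamma\{\xi\}_{\mathcal L^{-1}}^2.\tag{17}$$

*The filter.* For symmetric $R$ we have
$$\|RXR\|_{\mathcal N}\le\|RXR\|_{\mathcal L}\le\sqrt2\,\|H^{1/2}R\|\,\|R\|\,\|X\|_F.$$
With $R=I$ this gives $\{\psi\}_{\mathcal N}\lesssim L^{1/4}\{\psi\}_F$.

Now let $R_j=\gamma H(\rho S)^j$ and $\beta_j=\min\{\gamma L,1/j\}$, with $\beta_0=\gamma L$. Then $\|R_j\|\lesssim\beta_j$ and $\|H^{1/2}R_j\|\lesssim\gamma^{-1/2}\beta_j^{3/2}$. Since $\rho^t(\mathcal F\psi)_t=\rho\sum_{j<t}R_j\,\rho^{t-1-j}\psi_{t-1-j}$, the triangle inequality gives

$$\{\psi\}_{\mathcal N}+\{\mathcal F\psi\}_{\mathcal N}\lesssim\Big(L^{1/4}+\gamma^{-1/4}\sum_{j\ge0}\beta_j^{5/4}\Big)\{\psi\}_F\lesssim L^{1/4}\{\psi\}_F.\tag{18}$$

*The delay errors.* By orthogonality, $\mathbb E\delta'_t\delta_t'^\top=\gamma^2\sum_kD_k^t(\mathbb E\xi_k\xi_k^\top)D_k^t$. Minkowski's inequality and $\mathcal L\le2L\,\mathrm{Id}$ give

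$$\{\delta'\}_F^2\lesssim\gamma^2\tau\{\xi\}_F^2\lesssim\gamma^2\tau\sqrt L\,\{\xi\}_{\mathcal L^{-1}}^2.$$

Also $\|HXH\|_F\le L^{3/2}\|H^{1/4}XH^{1/4}\|_F\le L^{3/2}\|X\|_{\mathcal N}$. So the triangle inequality gives

$$\{\delta''\}_F\lesssim\gamma\tau\{He\}_F\le\gamma\tau L^{3/4}\{e\}_{\mathcal N}.$$

Combining these two bounds with (13), (17) and (18),

$$\{e\}_{\mathcal N}^2\lesssim\gamma^{-1/2}\|e_0\|^2+\sqrt L\{\phi\}_F^2+\gamma(1+\gamma\tau L)\{\xi\}_{\mathcal L^{-1}}^2+(\gamma\tau L)^2\{e\}_{\mathcal N}^2.$$

*The noise.* From $0\le\mathcal M\le\mathcal L$ we get $\mathcal M\mathcal L^{-1}\mathcal M\le\mathcal M\le\mathcal N$. So (12) implies

$$\{\xi\}_{\mathcal L^{-1}}^2\le2\{e\}_{\mathcal N}^2+2\chi\|\Sigma\|_{\mathcal L^{-1}}\Big(\sum_{t<n}\rho^{4t}\Big)^{1/2}.$$

All quantities are finite. For small $c_0$, the multiples of $\{e\}_{\mathcal N}^2$ on the right can be absorbed on the left. ∎

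### A.5 Concluding the proof

Let $\gamma\le c$ and $\gamma\tau\ell\le c$ for a small universal $c$, and let $n=2T$. By linearity, the parallel run is the sum of a noiseless run $b_t$ started at $x_0$ and a noisy run started at $0$. We call the latter $x_t$ from here on. The loss of the sum is at most $\|b_t\|_H^2+\|x_t\|_H^2$.

**Bias.** Apply Lemma 5 with $\chi=0$, $\phi=0$ and $\rho=1+\gamma\mu/2$. By (16), Cauchy–Schwarz in $t$, and $\|b_0\|^2\le2F_0/\mu$,

$$\frac1T\sum_{t=T}^{2T-1}\mathbb E\|b_t\|_H^2\lesssim\sqrt{\frac\kappa{\gamma\mu T}}\;e^{-\gamma\mu T/2}F_0.$$

Since $\Lambda\ge\log(2\kappa)$, this is at most $\epsilon/2$ for some $T\lesssim\Lambda/(\gamma\mu)$.

It remains to make $\frac1n|x|_H^2\le\epsilon/4$. Below, Lemma 5 is used with $\rho=1$.

**Variance, consistent schedule.** By (12), $\mathcal MP\preceq Q$ and Lemma 3, we have $|\xi|_P^2\le2|x|_Q^2+8n\epsilon$. For $\gamma\le\frac1{100}$, Lemma 4 with $B=P$ then gives $2|x|_H^2\le|x|_Q^2\le400\gamma n\epsilon$.

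**Variance, homoscedastic noise.** Here $\|\Sigma\|_{\mathcal L^{-1}}=\nu\sqrt{\operatorname{tr}H/2}$. By (16), Lemma 5 and Lemma 3,

$$\tfrac1n|x|_H^2\le\sqrt{\operatorname{tr}H/n}\;\{x\}_{\mathcal N}^2\lesssim\gamma\operatorname{tr}\Sigma\le\gamma\langle P,\Sigma\rangle\le4\gamma\epsilon.$$

**Variance, general case.** Let $y$ be the serial run from $0$ with the same samples and the same stepsize $\gamma$. The difference $e=x-y$ satisfies (11) with $e_0=0$, $\chi=0$ and $\phi_t=\gamma\sum_{k<t}D_k^tg_k(y_k)$. Split $g_k(y_k)$ into $Hy_k$ and a martingale difference. Lemma 3 gives

$$\mathbb E\|\phi_t\|^2\le2\gamma^2(2\tau^2L\gamma\epsilon+4\tau\epsilon)\lesssim\gamma^2\tau\epsilon,$$

so $\{\phi\}_F^2\lesssim\sqrt n\,\gamma^2\tau\epsilon$. By (16), Lemma 5 and Lemma 1,

$$\frac1n\sum_{t<n}\mathbb E\|A_te_t\|^2\le\sqrt{r/n}\;\{e\}_{\mathcal N}^2\lesssim\gamma^2\tau\sqrt{r\ell}\;\epsilon.$$

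The noise of the run $x$ has second moment at most $\mathbb E\|g_t(x_t)\|^2\le8\epsilon+2\mathbb E\|A_te_t\|^2$. Applying Lemma 4 to $x$ with $B=I$ yields

$$\tfrac1n|x|_H^2\lesssim\big(\gamma+\gamma^3\tau\sqrt{r\ell}\big)\epsilon.$$

**Choice of the stepsize.** For Theorem 1(a) take $\gamma=c/(1+\tau\ell)$. For Theorem 1(b) take
$$\gamma=\frac{c}{1+\tau\ell+(\tau\sqrt{r\ell})^{1/3}}.$$
For small $c$ we get $\frac1n|x|_H^2\le\epsilon/4$ in each case. Hence $T_J\lesssim\Lambda/(\gamma\mu)\lesssim T_{\rm ser}/\gamma$ by Lemma 3. Since $\ell\asymp(r\Delta^2)^{1/3}$ and $\sqrt{r\ell}\asymp(r^2\Delta)^{1/3}$, this proves Theorem 1.

The bias bound and the homoscedastic variance bound do not use Lemma 4, so they hold for $\gamma=c/(1+\tau L)$. In the original units this reads

$$T_J\lesssim(1+\tau\eta L)\,\frac{\Lambda}{\eta\mu}\lesssim(1+\tau\eta L)\,T_{\rm ser},$$

which is the first claim of Theorem 3. Taking $\tau=1$ and using $\eta L\le2$ gives $T_{\rm ser}\lesssim\Lambda/(\eta\mu)$. Together with Lemma 2, this proves the second claim. ∎
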